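\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\def\a{\alpha}
\def\g{\gamma}
\def\G{\Gamma}
\def\ph{\varphi}
\def\ve{\varepsilon}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\def\hf{\hfill{$\Box$}\medskip}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\begin{document}

\noindent{\bf\Large A Pointwise Ergodic Theorem and Its Linear Programming Formulation for Discrete Time Control Systems with Commuting Transitions}

\bigskip\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} We study stochastic control systems in discrete time whose transition kernels commute and span a finite-dimensional space. The control set is compact, the kernels and the bounded running cost are continuous in the control, and there are no state constraints. Let $\mu$ be an ergodic stationary distribution of the randomly controlled system. We prove that, for $\mu$-almost every initial state, the optimal values with time averaging and with time discounting converge to the value of a linear programming problem over stationary measures absolutely continuous with respect to $\mu$. No controllability, ellipticity or nonexpansivity is assumed. Examples show that neither commutativity nor finite dimensionality can be dropped.

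\bigskip

\section{Introduction}

Long run optimal control problems can often be replaced by linear programming (LP) problems over occupational measures (see, e.g., \cite{GQ}, \cite{HL}). For deterministic viable systems in discrete time, Gaitsgory, Parkinson and Shvartsman \cite{GPS} justified this replacement under compactness and continuity assumptions alone, provided that the initial state is optimized along with the control. They showed that the minima over initial states of the averaged and of the discounted optimal values tend to the least mean cost of a stationary measure.

From a prescribed initial state the two limits may fail to exist, or may differ (see \cite{LS}, \cite{Shv}). If there is only one control, Birkhoff's theorem says that such states are exceptional: the limits exist almost everywhere with respect to any stationary distribution. Their value is in general not the one found in \cite{GPS}. In the present paper we prove a counterpart of Birkhoff's theorem for controlled Markov chains with commuting transitions, and we identify the LP problem that gives the limit.

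We consider the system
\begin{equation}\label{sys}
y(t+1)\sim P_{u(t)}(y(t),\cdot),\qquad u(t)\in U,\quad t=0,1,\dots,\qquad y(0)=y_0 .
\end{equation}
Here $Y$ and $U$ are compact metric spaces, and each $P_u$ is a Borel transition kernel on $Y$, which we identify with the operator $P_u\ph(y)=\int\ph(z)P_u(y,dz)$. Deterministic systems correspond to $P_u\ph(y)=\ph(f(y,u))$. The cost $g:Y\times U\to\R$ is bounded, Borel in $y$ and continuous in $u$. Since no continuity in $y$ is required, any standard Borel space can serve as $Y$.

A {\em control} is a sequence of Borel feedbacks $u(t)=\kappa_t(y(t))$. The optimal values
\begin{equation}\label{values}
V(S,y_0):=\min\E\sum_{t=0}^{S-1}g(y(t),u(t)),\qquad
V_\a(y_0):=\min\E\sum_{t=0}^{\infty}\a^tg(y(t),u(t)),
\end{equation}
where $\a\in(0,1)$, do not change if randomized and history dependent controls are allowed. We make two assumptions.

\medskip
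A1. {\em $P_uP_v=P_vP_u$ for all $u,v\in U$.}

\medskip
A2. {\em The kernels $P_u$ span a finite-dimensional vector space, and $u\mapsto P_u$ is a continuous map into this space.}

\medskip
Assumption A2 always holds if $U$ is finite. In general we fix a basis $P_i:=P_{u_i}$, $i=1,\dots,r$, and write
$$
P_u=\sum_{i=1}^ra_i(u)P_i .
$$
The functions $a_i$ are continuous and add up to one. They may take negative values. The kernel $\bar P:=r^{-1}\sum_iP_i$ describes the system driven by controls drawn at random from $u_1,\dots,u_r$. Throughout, $\mu$ is an {\em ergodic invariant probability measure of $\bar P$}, and ``a.e.'' refers to $\mu$. Such a measure exists, for example, if the kernels map $C(Y)$ into itself.

Let $W_\mu$ be the set of probability measures $\g$ on $Y\times U$ whose marginal $\g_Y$ on $Y$ is absolutely continuous with respect to $\mu$ and which satisfy
\begin{equation}\label{stat}
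\int(P_u\ph(y)-\ph(y))\,\g(dy,du)=0\quad\hbox{for all bounded Borel }\ph .
\end{equation}
Consider the infinite-dimensional LP problem
\begin{equation}\label{LP}
\inf_{\g\in W_\mu}\int g\,d\g=:g^*_\mu .
\end{equation}
Without the absolute continuity requirement, this is the stochastic version of the problem in \cite{GPS}. We prove that, under A1 and A2,
\begin{equation}\label{Res1}
\lim_{S\to\infty}\frac1SV(S,y_0)=\lim_{\a\uparrow1}(1-\a)V_\a(y_0)=g^*_\mu\quad\hbox{for a.e. }y_0,
\end{equation}
and that one control attains this value along almost every trajectory. We also prove that the sets $\G(S,y_0)$ and $\G_\a(y_0)$ of occupational measures converge in the Hausdorff metric, without being convexified:
\begin{equation}\label{Res2}
\lim_{S\to\infty}\rho_H(\G(S,y_0),\overline{W_\mu})=\lim_{\a\uparrow1}\rho_H(\G_\a(y_0),\overline{W_\mu})=0\quad\hbox{for a.e. }y_0 .
\end{equation}

The existence of limits from a given initial state is usually derived from recurrence or controllability conditions (see \cite{HL}) or from nonexpansivity (see \cite{Ren}). Without such conditions, LP bounds for the upper and lower limits were obtained in \cite{BGS} and \cite{AGG}. These bounds need not coincide \cite{Shv}. Assumption A1 was studied by Venel \cite{Ven}, whose existence theorem for the uniform value concerns deterministic transitions that are also nonexpansive.

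The results closest to (\ref{Res1}) come from the theory of random media. For paths with finitely many deterministic steps in $\Z^d$ and stationary ergodic costs, the limit of the averaged values and formula (\ref{LP}) are due to Georgiou, Rassoul-Agha and Sepp\"al\"ainen \cite{GRS}, building on \cite{RSY} (see also \cite{GV}, and \cite{CF} for random metrics on nilpotent groups). For controlled diffusions, effective constants are known to exist when the drift is fully controlled \cite{KRV}, and when the noise is uniformly elliptic \cite{CSW} or degenerates only rarely \cite{AS}. System (\ref{sys}) need not have any of these properties. Its endpoint cannot in general be prescribed, so there are no point-to-point costs to which the subadditive ergodic theorem would apply, and there is no elliptic regularity either. To our knowledge, (\ref{Res1}) is new even for the class of controlled random walks of bounded range on $\Z^d$ (Example 1 below).

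The plan of applying a minimax theorem and passing to a limit of approximate dual solutions is taken from \cite{KRV}. The loss of mass that can occur in this limit was met earlier in \cite{KV} and \cite{RSY}. The main new tool is Proposition \ref{P-key}, which bounds the expectation of an ergodic average along {\em every} controlled trajectory by another ergodic average at the initial state.

Section \ref{S-prel} contains this estimate. In Section \ref{S-occ} we construct controls from elements of $W_\mu$. Equalities (\ref{Res1}) and (\ref{Res2}) are proved in Sections \ref{S-main} and \ref{S-sets}. Section \ref{S-ex} gives applications and shows that A1 and A2 cannot be omitted. Two lemmas are proved in Section \ref{S-app}.

\section{Preliminaries}\label{S-prel}

Assumptions A1 and A2 are in force except in Examples 3 and 4. For bounded Borel $\ph$, the function $g(y,u)+P_u\ph(y)$ is continuous in $u$. By standard dynamic programming \cite{HL}, the minima in (\ref{values}) are therefore attained and are Borel in $y_0$.

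Put $\bar a:=\max_{i,u}|a_i(u)|$ and $\hat P:=r\bar a\bar P$. Then $P_uh\le\hat Ph$ for $h\ge0$, and so, for any control,
\begin{equation}\label{crude}
\E\,h(y(t))\le\hat P^th(y_0).
\end{equation}

\begin{Proposition}\label{P-inv}
The measure $\mu$ is invariant under every $P_u$.
\end{Proposition}

{\bf Proof.} We have $\mu P_i\le r\mu\bar P=r\mu$, and $\mu P_i$ is $\bar P$-invariant by A1. An invariant probability measure that is absolutely continuous with respect to an ergodic one coincides with it. Hence $\mu P_i=\mu$, and $\mu P_u=\mu$ by linearity. \hf

We now embed the system in a semigroup with $r$ parameters. Let $K\subset\R^r$ be the convex cone generated by the vectors $a(u)=(a_1(u),\dots,a_r(u))$, and let $\tau(\ell):=\sum_i\ell_i$. The set $K\cap\{\tau=1\}$ is the convex hull of $a(U)$, which is compact. Also $K\supset\R^r_+$, so $\one:=(1,\dots,1)$ is an interior point of $K$. Define
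$$
D_u:=P_u-I,\qquad D_i:=P_i-I,\qquad T_\ell:=\exp\Big(\sum_i\ell_iD_i\Big),\quad\ell\in K .
$$
If $\tau(\ell)=s>0$, then $P:=s^{-1}\sum_i\ell_iP_i$ is a convex combination of the kernels $P_u$, and $T_\ell=e^{-s}\sum_ks^kP^k/k!$. Thus $T_\ell$ is a transition kernel that preserves $\mu$. By A1, $T_{\ell+\ell'}=T_\ell T_{\ell'}$. The map $\ell\mapsto T_\ell$ is smooth in the operator norm, both on bounded Borel functions and on $L^1(\mu)$.

For compact $B\subset K$ and $m>0$ let
$$
A^B_m:=\int_BT_{m\ell}\,d\ell,\qquad R_m:=A_m^{[1,2]^r}.
$$
We write $|B|$ for the Lebesgue measure of $B$.

\begin{Proposition}\label{P-key}
For $N\ge1$ put $c_N:=2r+1+N$ and $B_N:=\{\ell\in\one+K\,|\,\tau(\ell)\le c_N\}$, which is a compact subset of ${\rm int}\,K$. For every bounded Borel $h\ge0$, every $y_0$ and every control,
\begin{equation}\label{key}
\E\,R_mh(y(t))\le c_N\,A^{B_N}_mh(y_0)\quad\hbox{whenever }t\le Nm .
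\end{equation}
\end{Proposition}

{\bf Proof.} Fix $m$ and $h$, and for $b>0$ set
$$
Z_b:=\int_{m\one+K}(b-\tau(\ell))^+\,T_\ell h\,d\ell .
$$
Let $u\in U$ and $s\in(0,1)$. Since $sa(u)+K\subset K$ and $\tau(a(u))=1$, a translation of the variable $\ell$ gives $T_{sa(u)}Z_b\le Z_{b+s}$. The function $Z_b$ is convex in $b$, so
$$
T_{sa(u)}Z_b-Z_b\le s\,(Z_{b+1}-Z_b).
$$
Divide by $s$ and let $s\downarrow0$. The left-hand side tends to $P_uZ_b-Z_b$. Hence $P_uZ_b\le Z_{b+1}$ for all $u$, and by induction
$$
\E\,Z_b(y(t))\le Z_{b+t}(y_0)
$$
for any control. Take $b=(2r+1)m$. The cube $[m,2m]^r$ lies in $m\one+K$, and $b-\tau\ge m$ on it. Therefore $R_mh\le m^{-r-1}Z_b$. Finally, for $t\le Nm$ we have $m^{-r-1}Z_{b+t}\le m^{-r-1}Z_{c_Nm}\le c_NA_m^{B_N}h$. \hf

The next lemma is a consequence of the Dunford--Schwartz ergodic theorem. It is proved in Section \ref{S-app}.

\begin{Lemma}\label{L-erg}
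If $B\subset{\rm int}\,K$ is compact and $h\in L^1(\mu)$, then $A^B_mh\to|B|\int h\,d\mu$ a.e. as $m\to\infty$ through the integers.
\end{Lemma}

\section{Occupational Measure Formulations}\label{S-occ}

A control and an initial state $y_0$ generate the occupational measures
$$
\frac1S\sum_{t=0}^{S-1}\E\,\delta_{(y(t),u(t))}\qquad\hbox{and}\qquad(1-\a)\sum_{t=0}^\infty\a^t\,\E\,\delta_{(y(t),u(t))} .
$$
Let $\G(S,y_0)$ and $\G_\a(y_0)$ be the sets of these measures as the control varies. The minima of $\int g\,d\g$ over these sets are $V(S,y_0)/S$ and $(1-\a)V_\a(y_0)$. Fix a sequence $\zeta_n$ that is dense in the unit ball of $C(Y\times U)$. Weak$^*$ convergence is metrized by
$$
\rho(\g,\g'):=\sum_{n\ge1}2^{-n}\Big|\int\zeta_n\,d\g-\int\zeta_n\,d\g'\Big| .
$$
We denote by $\rho_H$ the corresponding Hausdorff distance, and by $\overline{W_\mu}$ the closure of $W_\mu$.

The set $W_\mu$ is convex and contains $\g^0:=\mu\otimes r^{-1}\sum_i\delta_{u_i}$. Call $\g\in W_\mu$ {\em interior} if $\g\ge\ve\g^0$ for some $\ve>0$. Mixing with $\g^0$ shows that interior measures are dense in $W_\mu$ in total variation.

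An interior measure can be written as $\g(dy,du)=\lambda(dy)\pi(du|y)$, where $\lambda$ is equivalent to $\mu$ and $\pi(\{u_i\}|y)>0$ for all $i$ and $y$. By (\ref{stat}), $\lambda$ is invariant under the kernel $P^\pi(y,\cdot):=\int P_u(y,\cdot)\pi(du|y)$. It is also ergodic. Indeed, if $P^\pi1_B=1_B$ a.e., then $P_i1_B=1_B$ a.e. for each $i$, so $\mu(B)$ is $0$ or $1$. By Birkhoff's theorem, under the randomized feedback $\pi$ the time averages of any bounded Borel function of $(y(t),u(t))$ converge almost surely to its $\g$-integral, for a.e. $y_0$.

\begin{Proposition}\label{P-real}
Let $\g_k\in W_\mu$, $\g_k\to\g$ and $\int g\,d\g_k\to c$. There is a control such that, for a.e. $y_0$, almost surely
$$
\frac1S\sum_{t=0}^{S-1}\delta_{(y(t),u(t))}\to\g,\qquad\frac1S\sum_{t=0}^{S-1}g(y(t),u(t))\to c .
$$
\end{Proposition}

{\bf Proof.} We may assume that the measures $\g_k=\lambda_k(dy)\pi_k(du|y)$ are interior. The function $\zeta:=(g,2^{-1}\zeta_1,2^{-2}\zeta_2,\dots)$ is bounded with values in $l^1$, and the vectors $\bar\zeta_k:=\int\zeta\,d\g_k$ converge in $l^1$ to some $\bar\zeta$. Let $b_k(n,y)$ be the probability, under $\pi_k$ and from the initial state $y$, that
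$$
\Big\|\frac1S\sum_{t=0}^{S-1}\zeta(y(t),u(t))-\bar\zeta_k\Big\|>\frac1k\quad\hbox{for some }S\ge n .
$$
Then $b_k(n,\cdot)\to0$ a.e. as $n\to\infty$.

Let $y(0)$ have the law $\mu$, and use $\pi_k$ at the times $t_k\le t<t_{k+1}$. We choose these times, together with integers $n_k$, inductively, starting from $t_1=0$ and $n_1=1$. Suppose that $t_k$ and $n_k$ have been chosen. The law $\nu_k$ of $y(t_k)$ is dominated by a multiple of $\mu$, because $P_u\le\hat P$. So for each $\ve>0$ it is at most a multiple of $\lambda_k$ plus a measure of mass $\ve$. The same is then true of $\nu_k(P^{\pi_k})^t$, with the same multiple for all $t$. Hence there is $n_{k+1}$ such that
$$
\int b_{k+1}(n_{k+1},\cdot)\,d\big(\nu_k(P^{\pi_k})^t\big)\le2^{-k}\quad\hbox{for all }t\ge0 .
$$
Put $t_{k+1}:=k(t_k+n_k+n_{k+1})$.

By the Borel--Cantelli lemma, almost surely, for all large $k$ and all $S\le t_{k+1}-t_k$,
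$$
\Big\|\sum_{t=t_k}^{t_k+S-1}\big(\zeta(y(t),u(t))-\bar\zeta_k\big)\Big\|\le\frac Sk+2n_k\sup\|\zeta\| .
$$
For a horizon in $[t_k,t_{k+1})$, apply this to the blocks $k-1$ and $k$. Since $t_{k-1}+n_{k-1}+n_k=o(t_k)$, the time averages of $\zeta$ tend to $\bar\zeta$ almost surely.

It remains to remove the randomization. Represent $\pi_k(\cdot|y)$ as the law of a Borel function of $y$ and a uniform random variable, and use independent uniform variables $\omega_t$ at different times. By Fubini's theorem, almost every fixed sequence $(\omega_t)$ gives a control with the required property. \hf

If a small loss is accepted, a feedback that does not depend on time is enough.

\begin{Proposition}\label{P-stat}
For every $c>g^*_\mu$ there are a Borel feedback $u=\kappa(y)$ and an a.e. finite function $\eta\ge0$ such that $\E\sum_{t<S}g(y(t),u(t))\le cS+\eta(y_0)$ for all $S$.
\end{Proposition}

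{\bf Proof.} Take an interior $\g=\lambda(dy)\pi(du|y)$ with $\int g\,d\g<c$, and put $F(y):=\int g(y,u)\pi(du|y)-c$. The functions $\eta_0:=0$, $\eta_{n+1}:=(F+P^\pi\eta_n)^+$ increase to a limit $\eta$, and $\eta\ge F+P^\pi\eta$. As in Hopf's maximal lemma,
$$
\int_{\{\eta_{n+1}>0\}}F\,d\lambda\ge\int(\eta_{n+1}-\eta_n)\,d\lambda\ge0 .
$$
Since $\int F\,d\lambda<0$, it follows that $\lambda\{\eta=0\}>0$. The set $\{\eta<\infty\}$ is absorbing for $P^\pi$, so it has full measure by ergodicity. On this set all $P_i\eta$ are finite, and we take for $\kappa(y)$ a Borel minimizer of $g(y,u)+P_u\eta(y)$. The minimum is at most $c+\eta(y)$. Iterating this inequality proves the assertion. \hf

\section{Validity of (\ref{Res1})}\label{S-main}

For a bounded Borel function $\psi$ on $Y$ let
$$
H_\psi(y):=\min_{u\in U}\{g(y,u)+D_u\psi(y)\}.
$$
The dual problem of \cite{GPS} asks for the supremum of the constants $c$ such that $H_\psi\ge c$ everywhere for some $\psi$. We allow this inequality to be violated by an amount that is small in $L^1(\mu)$:
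\begin{equation}\label{dual}
d^*_\mu:=\sup\Big\{c\,\Big|\,\inf_\psi\int(c-H_\psi)^+d\mu=0\Big\}.
\end{equation}
Let $g^b_\mu\ge g^*_\mu$ be the infimum in (\ref{LP}) over those $\g$ for which $d\g_Y/d\mu$ is bounded. The main result of the paper is as follows.

\begin{Theorem}\label{T1}
Let A1 and A2 hold, let $\mu$ be an ergodic invariant probability measure of $\bar P$, and let $g$ be bounded, Borel in $y$ and continuous in $u$. Then, for $\mu$-almost every $y_0$,
$$
\lim_{S\to\infty}\frac1SV(S,y_0)=\lim_{\a\uparrow1}(1-\a)V_\a(y_0)=g^*_\mu=g^b_\mu=d^*_\mu .
$$
Moreover, there is a control under which the time averages of $g$ converge to $g^*_\mu$ almost surely, for $\mu$-almost every $y_0$.
\end{Theorem}

The upper bound comes from Proposition \ref{P-real}. The lower bound takes two propositions and a lemma.

\begin{Proposition}\label{P-dual}
We have $g^b_\mu\le d^*_\mu$.
\end{Proposition}

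{\bf Proof.} Let $\Xi$ be the set of nonnegative measures $\xi$ on $Y\times U$ with $\xi_Y\le\mu$. It is convex and weak$^*$ compact. Let $w$ be bounded, Borel in $y$ and continuous in $u$. Then $w$ is a limit of continuous functions in $L^1(\mu;C(U))$, so $\xi\mapsto\int w\,d\xi$ is continuous on $\Xi$. By measurable selection, its maximum over $\Xi$ equals $\int(\max_uw)^+d\mu$. The minimax theorem \cite{Fan} therefore gives
$$
\inf_\psi\int(c-H_\psi)^+d\mu=\inf_\psi\max_{\xi\in\Xi}\int(c-g-D_u\psi)\,d\xi=\max_{\xi\in\Xi}\inf_\psi\int(c-g-D_u\psi)\,d\xi .
$$
The last infimum is $-\infty$ unless $\xi$ satisfies (\ref{stat}). In that case $\xi$ is a nonnegative multiple of an element of $W_\mu$ with bounded density. For $c=g^b_\mu$ the right-hand side is thus zero. \hf

Approximate solutions $\psi_j$ of (\ref{dual}) need not converge, and the differences $D_i\psi_j$ will be bounded only in $L^1(\mu)$. Part of their mass may disappear in an a.e. limit and reappear after a kernel is applied. The following notation keeps track of this.

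A {\em mixture} is an operator $Q=\int T_\ell\,\sigma(d\ell)$, where $\sigma$ is a finite nonnegative measure with compact support in $K$. Products of mixtures are mixtures. A sequence $z=(z_j)$ of nonnegative bounded Borel functions is {\em regular} if it is bounded in $L^1(\mu)$ and $T_\ell z_j$ converges in measure for all $\ell$ in a dense subset of $K$.

Every mixture is a limit, in the operator norm of $L^1(\mu)$, of finite positive combinations of the $T_\ell$ with $\ell$ in that dense subset. So if $z$ is regular, then $Qz_j$ converges in measure for every mixture $Q$. We denote the limit by $[Qz]$. By Fatou's lemma,
\begin{equation}\label{fatou}
Q'[Qz]\le[Q'Qz]\ \hbox{ a.e.},\qquad\|[Qz]-[Q'z]\|_1\le\|Q-Q'\|\sup_j\|z_j\|_1 .
\end{equation}
The first inequality shows that $\int[T_{\ell}z]\,d\mu\le\int[T_{\ell'}z]\,d\mu$ when $\ell'-\ell\in K$. In particular, the limit
$$
\theta(z):=\lim_{n\to\infty}\int[T_{n\one}z]\,d\mu\le\sup_j\|z_j\|_1
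$$
exists. Furthermore,
\begin{equation}\label{mass}
\int[Qz]\,d\mu\le\sigma(K)\int[T_{n\one}z]\,d\mu\le\sigma(K)\,\theta(z)\quad\hbox{if }{\rm supp}\,\sigma\subset n\one-K .
\end{equation}
This is immediate for finitely supported $\sigma$, and follows in general from the second inequality in (\ref{fatou}). The condition on the support holds for all large $n$.

\begin{Lemma}\label{L-reg}
For each compact $B\subset{\rm int}\,K$ there is a constant $C(B)$ such that every regular sequence $z$ satisfies
$$
\limsup_{k\to\infty}\,[A^B_{2^k}z]\le C(B)\,\theta(z)\quad\hbox{a.e.}
$$
\end{Lemma}

This lemma is proved in Section \ref{S-app}.

\begin{Proposition}\label{P-low}
We have $\liminf_{S\to\infty}V(S,y_0)/S\ge d^*_\mu$ for a.e. $y_0$.
\end{Proposition}

{\bf Proof.} Let $c$ belong to the set in (\ref{dual}). It suffices to bound the lower limit by $c$. After subtracting $c$ from $g$ and rescaling, we may assume that $c=0$ and $|g|\le1$.

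{\em Step 1: choice of dual solutions.} There are bounded Borel functions $\psi_j$ and $e_j\ge0$ with $\|e_j\|_1\to0$ and
\begin{equation}\label{sub}
g(y,u)+D_u\psi_j(y)+e_j(y)\ge0\quad\hbox{for all }y,u .
\end{equation}
Put $q_{ij}:=1+e_j+D_i\psi_j$. Since $\sum_ia_i(u)=1$,
\begin{equation}\label{qu}
\sum_ia_i(u)q_{ij}=1+e_j+D_u\psi_j\ge0 .
\end{equation}
By Proposition \ref{P-inv}, the integral of this function is $1+\|e_j\|_1$. In particular, the $q_{ij}$ are nonnegative and bounded in $L^1(\mu)$.

Koml\'os' theorem \cite{Kom} states that an $L^1$-bounded sequence has a subsequence whose arithmetic means converge a.e. Let $\{\ell_k\}$ be dense in $K$. Apply the theorem to the functions $(i,k,y)\mapsto T_{\ell_k}q_{ij}(y)$, giving the index $k$ the weight $2^{-k}$. Replace $(\psi_j,e_j)$ by the corresponding means. This preserves (\ref{sub}) and the convergence $\|e_j\|_1\to0$, and it makes each sequence $q_i:=(q_{ij})_j$ regular.

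Let $\theta_i:=\theta(q_i)$. Applying $T_{n\one}$ to (\ref{qu}), using Fatou's lemma and letting $n\to\infty$, we get
\begin{equation}\label{slope}
\sum_ia_i(u)\theta_i\le1\quad\hbox{for all }u\in U .
\end{equation}
In particular, $\theta_i\le1$.

{\em Step 2: averaging at a fixed scale.} Fix $\delta>0$. By (\ref{fatou}) and Lemma \ref{L-erg},
$$
[R_{m_0}T_{n_0\one}q_i]\ge R_{m_0}[T_{n_0\one}q_i]\to\int[T_{n_0\one}q_i]\,d\mu\quad\hbox{a.e. as }m_0\to\infty .
$$
So we can choose $n_0$, and then $m_0$, such that $Q:=R_{m_0}T_{n_0\one}$ satisfies
$$
\int\min\{[Qq_i],\theta_i\}\,d\mu\ge\theta_i-\delta\quad\hbox{for all }i .
$$
Define
$$
z_j:=\sum_i|Qq_{ij}-\theta_i|=\sum_i\big(Qq_{ij}+\theta_i-2\min\{Qq_{ij},\theta_i\}\big).
$$
The minima are uniformly bounded and converge in measure, hence in $L^1(\mu)$. It follows that $z$ is regular, and (\ref{mass}) gives
\begin{equation}\label{small}
\theta(z)\le\sum_i\big(2\theta_i-2(\theta_i-\delta)\big)=2r\delta .
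\end{equation}
By (\ref{qu}) and (\ref{slope}),
$$
QD_u\psi_j\le\sum_ia_i(u)Qq_{ij}-1\le\sum_ia_i(u)(Qq_{ij}-\theta_i)\le\bar az_j .
$$
Since the operators commute, we obtain
\begin{equation}\label{smooth}
D_uR_mQ\psi_j\le\bar a\,R_mz_j\quad\hbox{for all }u\hbox{ and }m .
\end{equation}

{\em Step 3: a lower bound for $V(S,\cdot)$.} Let $Q'=\int T_\ell\,\sigma(d\ell)$ be a mixture in which $\sigma$ is a probability measure on $\R^r_+$. Integrating the derivative of $s\mapsto T_{s\ell}$ gives
$$
Q'-I=\sum_iQ'^{(i)}D_i,\qquad\hbox{where}\quad Q'^{(i)}:=\int\!\!\int_0^1\ell_i\,T_{s\ell}\,ds\,\sigma(d\ell).
$$
This applies to both $Q$ and $R_m$. Hence $R_mQ-I=\sum_i\Lambda_{i,m}D_i$, where $\Lambda_{i,m}:=Q^{(i)}+R_m^{(i)}Q$ is a mixture. Put $\Lambda_m:=\sum_i\Lambda_{i,m}$ and
$$
\chi_j:=\sum_i\Lambda_{i,m}q_{ij}={\rm const}+\Lambda_me_j+R_mQ\psi_j-\psi_j .
$$
The first expression shows that $\chi_j\ge0$. The second one, with (\ref{sub}) and (\ref{smooth}), shows that
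$$
D_u\chi_j\le g(\cdot,u)+\bar aR_mz_j+e_j+\hat P\Lambda_me_j .
$$
For any control, $\E\sum_{t<S}D_{u(t)}\chi_j(y(t))=\E\chi_j(y(S))-\chi_j(y_0)\ge-\chi_j(y_0)$. We estimate the terms containing $z_j$ by (\ref{key}), and those containing $e_j$ by (\ref{crude}). For $S\le Nm$ this gives, at every point of $Y$,
$$
V(S,\cdot)\ge-\chi_j-S\bar ac_NA^{B_N}_mz_j-\sum_{t<S}\hat P^t(e_j+\hat P\Lambda_me_j).
$$
For fixed $S$ and $m$ the last sum tends to zero in $L^1(\mu)$. Passing to the limit in measure as $j\to\infty$, we find that a.e.
\begin{equation}\label{main}
V(S,\cdot)\ge-\sum_i[\Lambda_{i,m}q_i]-S\bar ac_N[A^{B_N}_mz]\quad\hbox{for all integers }m,\ S\le Nm .
\end{equation}

{\em Step 4: passage to the limit in $S$.} Let $B_0:=[1/2,2]^r$. On nonnegative functions we have $R^{(i)}_m\le2\int_0^mR_s\,ds$, and $R_s\le2^rA^{B_0}_{2^k}$ for $2^{k-1}\le s\le2^k$. So, for $m=2^p$,
$$
\Lambda_{i,m}\le\Big(Q^{(i)}+2\int_0^1R_sQ\,ds\Big)+\sum_{k=1}^p2^{k+r}A^{B_0}_{2^k}Q .
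$$
The mixture in parentheses does not depend on $m$. The sequence $Qq_i$ is regular, and $\theta(Qq_i)\le\theta_i\le1$ by (\ref{mass}). Lemma \ref{L-reg} therefore yields
\begin{equation}\label{init}
\limsup_{p\to\infty}2^{-p}\sum_i[\Lambda_{i,2^p}q_i]\le r2^{r+1}C(B_0)=:C_0\quad\hbox{a.e.}
\end{equation}
The constant $C_0$ depends on neither $\delta$ nor $N$.

Given $S\ge N$, let $m$ be the power of two with $S/N\le m<2S/N$. From (\ref{main}), (\ref{init}), Lemma \ref{L-reg} and (\ref{small}) we obtain
$$
\liminf_{S\to\infty}\frac1SV(S,\cdot)\ge-\frac{2C_0}N-2r\delta\,\bar a\,c_N\,C(B_N)\quad\hbox{a.e.}
$$
Let $\delta\to0$ along a sequence, and then let $N\to\infty$. \hf

{\bf Proof of Theorem \ref{T1}.} Take a convergent minimizing sequence for (\ref{LP}). Proposition \ref{P-real} provides a control whose average cost tends to $g^*_\mu$ almost surely, for a.e. $y_0$. Its expected averaged cost and its expected normalized discounted cost then tend to $g^*_\mu$ as well. So both upper limits are at most $g^*_\mu$ a.e.

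On the other hand, summation by parts gives
$$
(1-\a)V_\a(y_0)\ge(1-\a)^2\sum_{S\ge1}\a^{S-1}V(S,y_0).
$$
Together with Propositions \ref{P-dual} and \ref{P-low}, this shows that a.e.
$$
g^*_\mu\le g^b_\mu\le d^*_\mu\le\liminf_{S\to\infty}\frac1SV(S,y_0)\le\liminf_{\a\uparrow1}(1-\a)V_\a(y_0),
$$
and the theorem follows. \hf

\begin{Corollary}\label{C1}
Under A1 and A2, the two limits in (\ref{Res1}) exist and are equal almost everywhere with respect to every invariant probability measure of $\bar P$.
\end{Corollary}

{\bf Proof.} The set of states at which they exist and are equal is Borel. It has full measure for every ergodic invariant measure. By the ergodic decomposition, it has full measure for every invariant one. \hf

\section{Validity of (\ref{Res2})}\label{S-sets}

The set convergence proved in \cite{GPS} concerns convex hulls of unions over all initial states. The next theorem concerns a single initial state.

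\begin{Theorem}\label{T2}
Let A1 and A2 hold, and let $\mu$ be an ergodic invariant probability measure of $\bar P$. Then (\ref{Res2}) holds for $\mu$-almost every $y_0$.
\end{Theorem}

{\bf Proof.} Outside one null set, (\ref{Res1}) holds for all the costs $\zeta_n$. By scaling and uniform approximation, it then holds there for all continuous costs. Fix such a $y_0$. If $\g$ is a limit point of measures from $\G(S,y_0)$ as $S\to\infty$, or from $\G_\a(y_0)$ as $\a\uparrow1$, then
$$
\int w\,d\g\ge\inf_{\g'\in W_\mu}\int w\,d\g'\quad\hbox{for all }w\in C(Y\times U).
$$
By the separation theorem, $\g\in\overline{W_\mu}$. Since the space of probability measures is compact, both families of sets eventually lie in any given neighborhood of $\overline{W_\mu}$.

Conversely, apply Proposition \ref{P-real}, with $g=0$, to each element of a countable dense subset of $\overline{W_\mu}$. For $y_0$ outside a further null set, each of these elements is the limit of the averaged and of the discounted occupational measures of some control. For every $\ve>0$, finitely many of them form an $\ve$-net in $\overline{W_\mu}$. This proves (\ref{Res2}). \hf

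\section{Examples}\label{S-ex}

{\bf Example 1: controlled random walks with ergodic costs.} Let $\Z^d$ act on $Y$ by Borel maps $\vartheta_x$, and let $\mu$ be invariant and ergodic for this action. The control $u$ selects the law $p_u$ of the next step:
$$
P_u\ph(y)=\sum_{x\in\Z^d}p_u(x)\ph(\vartheta_xy).
$$
Assumption A1 holds. Assumption A2 holds if the laws $p_u$ are supported in one finite set and depend continuously on $u$. It also holds for any finite family of laws, with no moment condition. Suppose that the supports together generate $\Z^d$. If $\bar P1_B=1_B$ a.e., then $P_u1_B=1_B$ a.e. for all $u$, so $B$ is invariant under the action up to a null set. Thus $\mu$ is ergodic for $\bar P$, and Theorems \ref{T1} and \ref{T2} apply.

For instance, let the controller choose a coordinate axis, and let a fair coin choose the direction of a unit step along it. The discounted value solves
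$$
(1-\a)V_\a=\min_{1\le i\le d}\Big\{g(\cdot,i)+\frac\a2\,\Delta_iV_\a\Big\},
$$
where $\Delta_i$ is the second difference along the $i$th axis. This equation has no drift term and, for $d\ge2$, is not uniformly elliptic. Nevertheless $(1-\a)V_\a$ converges to a constant in almost every environment.

The point-to-level limits of \cite{GRS} for bounded one-step potentials are also special cases. For last-passage percolation, take the $p_u$ to be point masses. For directed polymers with a potential $w(y,x)$, let $U$ be the simplex of laws on a finite set of steps, and put $g(y,u)=\sum_xu_x(\log u_x-w(y,x))$. Then $-V(S,y)$ is the logarithm of the partition function.

\medskip
{\bf Example 2: scheduling with interacting costs.} Let $Y=Y_1\times\dots\times Y_n$, where $Y_i$ carries a Markov chain with an ergodic invariant law $\mu_i$. The control $i$ advances the $i$th chain and freezes the others. These kernels commute, and $\mu=\mu_1\otimes\dots\otimes\mu_n$ is ergodic for $\bar P$. So (\ref{Res1}) holds for every bounded Borel cost, which may depend on all the coordinates at once. The chains need not be Harris recurrent.

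\medskip
{\bf Example 3: A1 cannot be omitted.} Let $Y=\{0,1,\dots\}\cup\{\infty\}$ and $U=\{0,1\}$. The control $u$ acts on each pair $\{x,x+1\}$ with $x\ge0$ and $x\equiv u\pmod 2$. The state $x+1$ moves to $x$. The state $x$ moves to $x+1$ with probability $1/2$, and otherwise stays. Unpaired states stay. Both kernels preserve the measure $\mu(\{x\})=2^{-x-1}$, which is ergodic for $\bar P$.

Choose a function $h\ge0$ on $\{0,1,\dots\}$ with increments in $\{0,1\}$ such that $\liminf h(x)/x=0$ and $\limsup h(x)/x=1$. Put $g(\cdot,u)=h-P_uh$, and $g(\infty,u)=0$. Then $g$ is bounded, and for finite $x$
$$
V(S,x)=h(x)-\max\E\,h(y(S)).
$$
Since $y(S)\le x+S$, we have $\limsup V(S,x)/S\ge0$. Under the feedback $u\equiv y\pmod2$, the probability that $y(S)\ge S/3$ tends to one. Hence $\liminf V(S,x)/S\le-1/3$. The limit fails to exist at every finite $x$.

\medskip
{\bf Example 4: A2 cannot be omitted.} Let $Y=\{0,1\}^{\mathbb N}$ carry the fair coin measure $\mu$, and let $U=\mathbb N\cup\{\infty\}$. The map $f(\cdot,n)$ flips the $n$th coordinate, and $f(\cdot,\infty)$ is the identity. Then $f$ is continuous, the maps commute, and $\mu$ is invariant and ergodic for the family.

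Split $\mathbb N$ into blocks $I_k$ of size $4n_k$, where $n_k=k!$, and let $s_k(y)$ be the number of ones of $y$ in $I_k$. The set $Y_0:=\{y\,|\,s_k(y)/n_k\to2\}$ is invariant and has full measure. On $Y_0$ define
$$
h(y):=\sum_k(s_k(y)-3n_k)^+,\qquad g(y,u):=h(y)-h(f(y,u)),
$$
and put $g=0$ elsewhere. Then $|g|\le1$. For each $y$ we have $g(y,u)=0$ for all large $u$, so $g$ is continuous in $u$.

Let $y\in Y_0$ and let $k$ be large. In $3n_k$ steps the block $I_k$ can be filled with ones, so $V(3n_k,y)\le-n_k$. In $n_k/2$ steps no $s_l$ with $l\ge k$ can reach $3n_l$, so $V(n_k/2,y)\ge-\sum_{l<k}n_l=o(n_k)$. Thus $V(S,y)/S$ diverges almost everywhere.

\section{Appendix}\label{S-app}

{\bf Proof of Lemma \ref{L-erg}.} We use the Dunford--Schwartz theorem (\cite{DS}, Section VIII.7). It states that if $T(s)$, $s\in\R^r_+$, is a strongly measurable semigroup of operators that are contractions in both $L^1$ and $L^\infty$, then $m^{-r}\int_{[0,m]^r}T(s)h\,ds$ converges a.e. as $m\to\infty$, for every $h\in L^1$.

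Each point of ${\rm int}\,K$ is the center of a parallelepiped $\{\sum_is_iv_i\,|\,0\le s_i\le1\}$ with linearly independent $v_i\in K$. Finitely many of these cover $B$. Applying the theorem to $|h|$ and to the semigroups $T(s)=T_{\sum s_iv_i}$, we see that $\sup_m|A^B_mh|<\infty$ a.e. for all $h\in L^1(\mu)$. The operators $A_m^B$ are also uniformly bounded on $L^1(\mu)$. By Banach's principle, it is enough to prove the lemma for a dense set of functions $h$.

By ergodicity and the mean ergodic theorem, the functions ${\rm const}+(\bar P-I)\ph$ with bounded $\ph$ form such a set. The lemma is clear for constants. If $p_k$ are the Poisson probabilities with mean $rs$, and $p_{-1}=0$, then
$$
T_{s\one}(\bar P-I)\ph=\sum_{k\ge0}(p_{k-1}-p_k)\bar P^k\ph .
$$
The supremum norm of this function is at most $2\|\ph\|_\infty\max_kp_k$, which tends to zero as $s\to\infty$. Since $B\subset\ve\one+K$ for some $\ve>0$, each $T_{m\ell}$ with $\ell\in B$ is the product of a transition kernel and $T_{m\ve\one}$. Therefore $A^B_m(\bar P-I)\ph\to0$ uniformly. \hf

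{\bf Proof of Lemma \ref{L-reg}.} We collect all the mass that reappears along the diagonal in one integrable function. This is similar to the exact dominants of Akcoglu and Sucheston \cite{AkS}. Put
$$
\ph_n:=[T_{n\one}z],\qquad h_0:=\ph_0,\qquad h_n:=\ph_n-T_\one\ph_{n-1},\qquad h:=\sum_{n\ge0}h_n .
$$
By (\ref{fatou}), $h_n\ge0$. Also $\int h\,d\mu=\theta(z)$ and $\ph_n=\sum_{l=0}^nT_{(n-l)\one}h_l$.

Choose an integer $L$ so large that
$$
B':=\{\ell-s\one\,|\,\ell\in B,\ 0\le s\le2^{-L}\}\subset{\rm int}\,K,\qquad B\subset2^L\one-K .
$$
For $k\ge L$ let $m=2^k$ and $n=2^{k-L}$. Then $A^B_m=Q_kT_{n\one}$, where $Q_k:=\int_BT_{m\ell-n\one}\,d\ell$ is a mixture. By (\ref{fatou}), the function
$$
\ve_k:=[A^B_mz]-Q_k\ph_n
$$
is nonnegative, and by (\ref{mass})
$$
\int\ve_k\,d\mu\le|B|\Big(\int\ph_{2^{k+L}}\,d\mu-\int\ph_{2^{k-L}}\,d\mu\Big).
$$
The sum of the right-hand sides over $k$ is at most $2L|B|\theta(z)$. Hence $\ve_k\to0$ a.e.

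Finally, $B-(l/m)\one\subset B'$ for $0\le l\le n$, and so
$$
Q_k\ph_n=\sum_{l=0}^n\int_BT_{m\ell-l\one}h_l\,d\ell\le\sum_{l=0}^nA^{B'}_mh_l\le A^{B'}_mh .
$$
By Lemma \ref{L-erg}, the right-hand side tends to $|B'|\theta(z)$ a.e. The assertion holds with $C(B)=|B'|$. \hf

\end{document}
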